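# An Exact Polynomial-Size Formulation of the Fuel-Constrained Unit Commitment Polytope

Claude

*Autonomous unpublished manuscript*

A fuel limit couples the output of a generator across its whole operation horizon. Pan, Zhao, Li, and Qiu (2022) proved that the resulting self-scheduling problem is NP-hard, and they described the convex hull of the relaxation that keeps only the output bounds and the fuel limit. We obtain the convex hull of the complete feasible set, including minimum-up/-down times and ramping. For $T$ periods, it is the projection of an explicit linear system of size $O(T^9)$, whatever the numerical data. If convex piecewise linear costs with a fixed total number $B$ of distinct breakpoints are included, the size is $O(T^{B+9})$, and we prove that $T^{B+2-\varepsilon}$ inequalities are necessary in the worst case. If the breakpoints are evenly spaced, the size is polynomial in both $T$ and $B$. In both cases, the scheduling problem is solvable in strongly polynomial time. For fixed $B$, we also obtain polynomial-size hulls for scenario trees with a fixed number of stages, and for fleets with a fixed number of generator types that share one fuel limit.

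*Key words:* Unit commitment; fuel supply constraint; convex hull; extended formulation

## 1. Introduction

A gas-fired generator with a supply contract, a coal unit under an emission cap, and a hydro unit with a water budget face the same restriction: total output over the horizon cannot exceed a given amount. Such limits have appeared in unit commitment (UC) models since the 1980s (Cohen & Wan 1987). They link every period to every other, so the intervals in which the generator is online can no longer be dispatched separately.

Without a fuel limit, the single-generator problem is well understood. Rajan & Takriti (2005) give the convex hull of the minimum-up/-down time constraints. Frangioni & Gentile (2006) solve the problem with ramping by dynamic programming, and Damcı-Kurt et al. (2016) study the ramping polytope. Guan et al. (2018), Knueven et al. (2018), and Bacci et al. (2024) give exact extended formulations of polynomial size. Tian et al. (2026) and Elgersma et al. (2026) provide further convex hull results for ramping models.

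The closest work to ours is that of Pan et al. (2022) on the fuel-constrained self-scheduling UC (FSUC) problem. They prove NP-hardness using cost functions whose breakpoints change from period to period. Their convex hull theorem (their Proposition 4) concerns the set
$$\mathcal D_{sc}=\Big\{x:\ \textstyle\sum_t x_t\le Q,\ x_t\in\{0\}\cup[\underline C,\overline C]\ \ \forall t\Big\},$$
which omits the commitment variables, the minimum-up/-down times, and ramping. For the complete feasible set, they derive valid inequalities but no hull. Yang et al. (2026) study a different model, pumped storage with reservoir and ramping constraints. Their exact hull may have exponential size, and their tractable formulation discretizes the states. We know of no earlier polynomial-size description of the FSUC polytope, and of no polynomial algorithm for FSUC with ramping and linear costs.

Our results are as follows.

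1. We give an exact extended formulation of size $O(T^9)$ for the complete FSUC polytope. It permits polynomial-time separation over all valid inequalities.
2. With convex piecewise linear costs, the formulation remains polynomial if the total number $B$ of distinct breakpoints is fixed, or if the breakpoints are evenly spaced. The problem is then solvable in strongly polynomial time. With arbitrary breakpoints, it is NP-hard even when all periods have the same cost function.
3. For each fixed $B$, the worst-case size of a smallest linear formulation with costs lies between $T^{B+2-\varepsilon}$ and $O(T^{B+9})$. The lower bound needs no complexity assumption.
4. For fixed $B$, we extend the hull to the multistage stochastic model of Pan et al. (2022) with a fixed number of stages, and to fleets with a fixed number of generator types that share one limit.

Several ingredients come from earlier work. Discrete output levels are used for UC without a fuel limit by Guan et al. (2018). Counting the periods spent at each breakpoint is a lot-sizing technique (Florian & Klein 1971, Koca et al. 2014). Our formulation combines network flows (Martin et al. 1990) with disjunctive programming (Balas 1998). The lower bound uses the method of Chan et al. (2016) and Lee et al. (2015), and a sum-of-squares consistency test as in Abboud et al. (2014).

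Section 2 presents the model. Section 3 derives the convex hull and the bounds on its size. Section 4 treats scenario trees and fleets, and Section 5 concludes. The proofs are in Appendix A.

## 2. The Model

We use the notation of Pan et al. (2022). In period $t\in[1,T]_{\mathbb Z}$, the output is $x_t$, the online status is $y_t$, and the start-up indicator is $u_t$. The data are rational and consist of

- minimum-up and minimum-down times $L,\ell\in[1,T-1]_{\mathbb Z}$;
- output bounds $0<\underline C<\overline C$;
- a ramp limit $V>0$ and a start-up/shut-down limit $\overline V\ge\underline C$;
- a fuel limit $Q\ge0$.

Let $\mathcal D$ be the set of $(x,y,u)\in\mathbb R^T\times\{0,1\}^T\times\{0,1\}^{T-1}$ satisfying
$$\begin{aligned}
&\textstyle\sum_{i=t-L+1}^t u_i\le y_t, && t\in[L+1,T]_{\mathbb Z}, &&\text{(1a)}\\
&\textstyle\sum_{i=t-\ell+1}^t u_i\le 1-y_{t-\ell}, && t\in[\ell+1,T]_{\mathbb Z}, &&\text{(1b)}\\
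&y_t-y_{t-1}\le u_t, && t\in[2,T]_{\mathbb Z}, &&\text{(1c)}\\
&\underline Cy_t\le x_t\le\overline Cy_t, && t\in[1,T]_{\mathbb Z}, &&\text{(1d)}\\
&x_t-x_{t-1}\le Vy_{t-1}+\overline V(1-y_{t-1}), && t\in[2,T]_{\mathbb Z}, &&\text{(1e)}\\
&x_{t-1}-x_t\le Vy_t+\overline V(1-y_t), && t\in[2,T]_{\mathbb Z}, &&\text{(1f)}\\
&\textstyle\sum_{t=1}^Tx_t\le Q. && &&\text{(1g)}
\end{aligned}$$
We call $\operatorname{conv}(\mathcal D)$ the FSUC polytope. When $L=\ell=1$ and $V=\overline V=\overline C$, the projection of $\mathcal D$ onto $x$ is $\mathcal D_{sc}$.

The generation cost $f_t$ is convex and piecewise linear, with $f_t(0)=0$. Let $\mathcal B$ be the set of points in $(\underline C,\overline C)$ at which at least one $f_t$ changes slope, and let $B=|\mathcal B|$. The breakpoints are *evenly spaced* if they divide $[\underline C,\overline C]$ into $B+1$ equal parts. To include costs in the hull, define
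$$\mathcal E=\{(x,y,u,z):(x,y,u)\in\mathcal D,\ z_t\ge f_t(x_t)\ \ \forall t\}.$$

A *run* is a maximal interval of online periods. It is convenient to describe schedules by states.

**Definition 1.** A *state* is either $(0,a)$ with $a\in[1,\ell]_{\mathbb Z}$, or $(1,a,g)$ with $a\in[1,L]_{\mathbb Z}$ and $g\in[\underline C,\overline C]$. It records the status, the capped time spent in that status, and the output. We write $x(\sigma)$ for the output of a state $\sigma$, which is zero if $\sigma$ is offline. The *transitions* are
$$\begin{aligned}
(0,a)&\to(0,\min\{a+1,\ell\});\\
(0,\ell)&\to(1,1,g) &&\text{if } g\le\overline V\quad\text{(a start-up)};\\
(1,a,g)&\to(1,\min\{a+1,L\},g') &&\text{if } |g-g'|\le V;\\
(1,L,g)&\to(0,1) &&\text{if } g\le\overline V.
\end{aligned}$$

Constraints (1a)–(1f) say that the schedule follows these transitions, that $u$ marks the start-ups, and that the state in period 1 is $(0,\ell)$ or of the form $(1,L,g)$. See Appendix A.3.

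Initial conditions are given by a state $\sigma_0$ in period 0. Let $\mathcal E(\sigma_0)$ be the set of $(x,y,u,z)$, now including $u_1$, that follow the transitions from $\sigma_0$ and satisfy (1g) and $z_t\ge f_t(x_t)$ for all $t$. Let $\mathcal E(\sigma_0,\sigma_T)$ be the subset whose state in period $T$ is $\sigma_T$. Given fixed costs $c_t$, prices $\xi_t$, and start-up and shut-down costs $\overline U$ and $\underline U$, the FSUC problem is
$$\text{Problem (2):}\quad\min_{\mathcal E(\sigma_0)}\ \sum_{t=1}^T\big[z_t+c_ty_t+\overline Uu_t+\underline U(y_{t-1}-y_t+u_t)-\xi_tx_t\big].$$
This is Problem (1) of Pan et al. (2022) when their initial data describe a feasible past operation, as we assume throughout.

**Proposition 1.** *Problem (2) is NP-hard even if $L=\ell=1$, the ramping constraints are redundant, and all $f_t$ equal one piecewise linear interpolant of $x^2$.*

**Remark 1.** Pan et al. (2022) also assume $V\le\overline V$, $\underline C<\overline V<\underline C+V$, $(L+1)\underline C<Q<T\overline C$, and certain sign and monotonicity conditions on the costs. Our positive results do not need these assumptions. The instances in our negative results satisfy them.

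## 3. The Convex Hull

### 3.1. Structure of the Extreme Points

**Definition 2.** Let
$$\Gamma=\{\underline C,\ \overline C,\ \min\{\overline V,\overline C\}\}\cup\mathcal B,\qquad K=\min\{T,\lceil(\overline C-\underline C)/V\rceil\}.$$
The set of *levels* is
$$\Lambda=\{\gamma+kV:\gamma\in\Gamma,\ k\in[-K,K]_{\mathbb Z}\}\cap[\underline C,\overline C].$$
Let $\mathcal F$ be the set of numbers not exceeding $Q$ that are sums of at most $T$ levels, with repetition allowed. Let $N=|\mathcal F|$.

A point of $\mathcal E$ is *regular* if $z_t=f_t(x_t)$ for all $t$, and all runs, with at most one exception, have all their outputs in $\Lambda$.

**Lemma 1.** *Every point of $\mathcal E$ is obtained from a convex combination of regular points by increasing $z$.*

**Example 1.** Let $T=8$, $\underline C=13$, $\overline C=111$, $V=11$, $\overline V=18$, $L=\ell=2$, $Q=115$, and $B=0$. All levels are integers. The schedule
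$$x=(109/3,\ 76/3,\ 43/3,\ 0,\ 0,\ 13,\ 13,\ 13)$$
gives an extreme point of $\operatorname{conv}(\mathcal D)$. Its second run uses levels. Its first run is determined by two tight ramping constraints and the remaining fuel $Q-39$.

The exceptional run sees the rest of the schedule only through the fuel used there, and that amount belongs to $\mathcal F$. We therefore represent the other runs by a path in a network and keep the exceptional run continuous.

### 3.2. The Extended Formulation

If the exceptional run is $[i,j]_{\mathbb Z}$, the path first visits periods $j+1,\dots,T$ and then periods $1,\dots,i-1$. In this order, only one end of the run has to be remembered. Call $(i,j)$ *admissible* if $1\le i\le j\le T$ and either $i=1$, $j=T$, or $j-i+1\ge L$.

**Definition 3.** The network uses states with outputs in $\Lambda\cup\{0\}$ and labels $F\in\mathcal F$. It has a source, *period nodes* $(j,t,\sigma,F)$ with $j,t\in[1,T]_{\mathbb Z}$ and $t\ne j$, *junctions* $(j,F)$, *terminals* $(i,j,F)$ with $(i,j)$ admissible, and a *null terminal*. It contains each of the following arcs whose two end nodes exist:

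1. from the source to the null terminal, to the junction $(T,0)$, and to $(j,j+1,(0,1),0)$;
2. from $(j,t,\sigma,F)$ to $(j,t+1,\sigma',F+x(\sigma'))$, for each transition $\sigma\to\sigma'$;
3. from $(j,T,\sigma,F)$ to the junction $(j,F)$;
4. from the junction $(j,F)$ to the terminal $(1,j,F)$, and to $(j,1,\sigma,F+x(\sigma))$ for each state $\sigma$ allowed in period 1;
5. from $(j,i-1,(0,\ell),F)$ to the terminal $(i,j,F)$.

Each arc $e$ carries a vector $v_e$ in the space of $(x,y,u,z)$. If $e$ enters $(j,t,\sigma,F)$, then $v_e$ has $x_t=x(\sigma)$, $z_t=f_t(x(\sigma))$, and $y_t$ equal to the status of $\sigma$. It also has $u_t=1$ if $e$ is a start-up transition. If $e$ enters the terminal $(i,j,F)$, then $v_e$ has $y_i=\dots=y_j=1$, and $u_i=1$ if $i>1$. All other entries are zero.

Let $\varphi_e$ be the flow on arc $e$, and let $\mu_\tau$ be the flow into terminal $\tau$. For each $\tau=(i,j,F)$, introduce variables $x^\tau_t$ and $z^\tau_t$ for $t\in[i,j]_{\mathbb Z}$, and extend them by zero to the other periods. The formulation is
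$$\begin{aligned}
&\varphi\ge0\text{ sends one unit from the source to the terminals}, &&\text{(3a)}\\
&\underline C\mu_\tau\le x_t^\tau\le\overline C\mu_\tau,\quad t\in[i,j]_{\mathbb Z}, &&\text{(3b)}\\
&-V\mu_\tau\le x_t^\tau-x_{t-1}^\tau\le V\mu_\tau,\quad t\in[i+1,j]_{\mathbb Z}, &&\text{(3c)}\\
&x_i^\tau\le\overline V\mu_\tau\text{ if }i>1,\qquad x_j^\tau\le\overline V\mu_\tau\text{ if }j<T, &&\text{(3d)}\\
&\textstyle\sum_{t=i}^jx_t^\tau\le(Q-F)\mu_\tau, &&\text{(3e)}\\
&z_t^\tau\ge ax_t^\tau+b\mu_\tau,\quad t\in[i,j]_{\mathbb Z},\ \ ax+b\text{ a piece of }f_t\text{ on }[\underline C,\overline C], &&\text{(3f)}\\
&(x,y,u,z)=\textstyle\sum_e\varphi_ev_e+\sum_\tau(x^\tau,0,0,z^\tau)+(0,0,0,z^+),\quad z^+\ge0, &&\text{(3g)}
\end{aligned}$$
where (3b)–(3f) are imposed for every $\tau=(i,j,F)$. The *size* of a formulation is its number of variables and constraints. The next proposition is our main result.

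**Proposition 2.** *The projection of system (3) onto $(x,y,u,z)$ equals $\operatorname{conv}(\mathcal E)$. The system has size $O(K|\Gamma|^2T^3N)$. In particular:*

*(i) $\operatorname{conv}(\mathcal D)$ has an extended formulation of size $O(K^2T^7)$, which is $O(T^9)$.*

*(ii) For fixed $B$, $\operatorname{conv}(\mathcal E)$ has one of size $O(K^2T^{B+7})$.*

*(iii) For evenly spaced breakpoints, $\operatorname{conv}(\mathcal E)$ has one of size $O((B+1)^3K^2T^7)$.*

**Remark 2.** By Farkas' lemma, one linear program of polynomial size either certifies that a point lies in $\operatorname{conv}(\mathcal D)$ or returns a violated valid inequality. The formulation implies every valid inequality, including the semi-continuous, look forward, and look backward inequalities of Pan et al. (2022).

Boundary conditions require only small changes.

**Lemma 2.** *Add the nonzero outputs of the prescribed states to $\Gamma$. Then $\operatorname{conv}(\mathcal E(\sigma_0))$ and $\operatorname{conv}(\mathcal E(\sigma_0,\sigma_T))$ have extended formulations of the same form as (3), of size $O(K|\Gamma|^2T^3N)$.*

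**Proposition 3.** *Problem (2) is solvable in strongly polynomial time if $B$ is fixed. The same holds for arbitrary $B$ if the breakpoints are evenly spaced.*

**Remark 3.** Proposition 3 covers linear costs with arbitrary time-dependent coefficients. It also covers the evenly spaced approximation of quadratic costs used in the experiments of Pan et al. (2022). The hard instances of Proposition 1 approximate a quadratic too, but with geometrically spaced breakpoints.

### 3.3. A Lower Bound on the Size

Superpolynomial lower bounds are known for general knapsack polytopes (Pokutta & Van Vyve 2013, Avis & Tiwary 2015). Here we need a bound with the correct dependence on $B$. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma is a special case of the theory in Lee et al. (2015, Section 7), up to the form of the matrix. We include a direct proof.

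**Lemma 3.** *Fix $m\ge2$. Let $S$ have rows $s\in\{0,\dots,n-1\}^m$, columns $w\in\{0,1\}^{m\times n}$, and entries*
$$S(s,w)=\Big(\sum_{i=1}^mw_{i,s_i}-1\Big)^2.$$
*The nonnegative rank of $S$ is $\Omega((n/\log n)^m)$.*

**Proposition 4.** *Fix $B\ge0$ and $\varepsilon>0$. For all sufficiently large $T$, there is an instance with $B$ breakpoints for which every linear extended formulation of $\operatorname{conv}(\mathcal E)$ has at least $T^{B+2-\varepsilon}$ inequalities. The instance has $L=\ell=1$, redundant ramping constraints, and the same cost function in all periods.*

Thus the exponent in Proposition 2(ii) is optimal up to an additive constant.

## 4. Multistage and Multi-Generator Problems

### 4.1. Scenario Trees

Consider the multistage model of Pan et al. (2022, Problem (6)). A scenario tree has node set $\mathcal V$ and $R$ stages. Each node $n$ has $T$ periods and a fuel limit $Q_{r(n)}$ determined by its stage $r(n)$. The root starts from $\sigma_0$. Every other node starts from the last state of its parent $n^-$. Let $\mathcal E_{\mathcal V}$ be the feasible set, including the cost variables. All nodes use the breakpoint set $\mathcal B$.

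Lemma 1 does not apply directly, because ramping can carry an exceptional output from one node into others. The number of outputs that arise in this way can nevertheless be bounded independently of the width of the tree.

**Proposition 5.** *For fixed $R$ and $B$, $\operatorname{conv}(\mathcal E_{\mathcal V})$ has an extended formulation of size $|\mathcal V|\,T^{O(R(B+1))}$. It can be constructed in polynomial time, so the multistage problem is then polynomially solvable.*

### 4.2. A Shared Fuel Limit

Pan et al. (2022) propose a fuel limit shared by several generators as a topic for further research. Suppose that $G$ generators each satisfy their own constraints (1a)–(1f), and that their total output is at most $Q$. Two generators have the same *type* if they have the same $\underline C$, $\overline C$, $V$, $\overline V$, and $\mathcal B$. Their minimum-up/-down times and cost coefficients may differ.

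**Proposition 6.** *Suppose that there are $p$ types, each with at most $B$ breakpoints, where $p$ and $B$ are fixed. Then the convex hull of the joint feasible set, including the cost variables, has an extended formulation of size $(GT)^{O(p(B+1))}$.*

## 5. Conclusions

The complete FSUC polytope has a polynomial-size extended formulation, although the FSUC problem with general piecewise linear costs is NP-hard. The difficulty depends on the number and arrangement of the cost breakpoints. In the worst case, each additional breakpoint costs about a factor $T$ in formulation size, while evenly spaced breakpoints cost only a polynomial factor in $B$.

Our description uses auxiliary variables and does not list the facets in the original space. The formulations are large, and we have not tested them computationally. It remains open to close the gap between the exponents $B+2$ and $B+9$. We also do not settle the multistage problem with linear costs when the number of stages is part of the input.

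## Appendix A: Mathematical Proofs

### A.1. Proof of Proposition 1

We first describe a generator that is also used in Appendix A.7. Given integers $M\ge2$ and $B\ge0$, let
$$L=\ell=1,\qquad\underline C=1,\qquad\overline C=V=\overline V=M^{B+1}.$$
Let every $f_t$ be the piecewise linear interpolant $f$ of $x^2$ at $0,1,M,\dots,M^{B+1}$. The ramping constraints are redundant, and $\mathcal B=\{M,\dots,M^B\}$. Since $f(x)\ge x^2$, for each $\beta\in\{1,M,\dots,M^{B+1}\}$ every feasible point satisfies
$$z_t-2\beta x_t+\beta^2y_t\ge0,\tag{A.1}$$
with equality if and only if $(x_t,z_t)=(\beta y_t,\beta^2y_t)$.

Let $0<a<M^{B+2}$ be an integer with base-$M$ digits $e_0,\dots,e_{B+1}$. A *cell of weight $a$* is a block of consecutive periods in which, for each $k$, exactly $e_k$ periods have the label $\beta_t=M^k$. Its labels sum to $a$, and its length is at most $(B+2)(M-1)$. Periods outside all cells are called *idle*.

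We reduce from Subset Sum, with positive integers $a_1,\dots,a_p\le Q$ and target $Q$. We may assume $2<Q\le\sum_ka_k$. Take $M=2$ and the least $B\ge0$ with $Q<2^{B+2}$. For each $k$, the horizon contains one idle period followed by a cell of weight $a_k$. The generator is initially offline, and $\overline U=1/2$, $\underline U=0$.

In idle periods, set $c_t=\xi_t=1$. In the other periods, set $\xi_t=2\beta_t+1$ and $c_t=\beta_t^2$. Then subtract $1/4$ from $c_{t'}$ and $1/4$ from $c_{t''}$, where $t'$ and $t''$ are the first and last periods of each cell. All $c_t$ remain positive, and the construction is polynomial.

The objective value plus $\sum_tx_t$ equals
$$\sum_{t\text{ in a cell}}(z_t-2\beta_tx_t+\beta_t^2y_t)+\sum_{t\text{ idle}}\Big(z_t+y_t+\frac{u_t}2\Big)+\sum_{\text{cells}}\Big(\frac12\sum_{t=t'}^{t''}u_t-\frac{y_{t'}+y_{t''}}4\Big).$$
Both $y_{t'}$ and $y_{t''}$ are at most $y_{t'-1}+\sum_{t=t'}^{t''}u_t$. Hence each term of the last sum is at least $-y_{t'-1}/2$, and the whole expression is at least $\frac12\sum_{t\text{ idle}}y_t\ge0$.

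The expression vanishes exactly when the idle periods have $y_t=z_t=0$, (A.1) is tight for every label, and each cell satisfies $2\sum_{t=t'}^{t''}u_t=y_{t'}+y_{t''}$. Given the first condition, the last one says that the cell is entirely online or entirely offline. Therefore the optimal value is at least $-Q$, with equality if and only if some subset of the $a_k$ sums to $Q$. □

### A.2. Proof of Lemma 1

Let $(x,y,u,z)\in\mathcal E$. For each online period $t$, choose a closed interval $I_t$ that contains $x_t$ and whose ends are consecutive elements of $\mathcal B\cup\{\underline C,\overline C\}$. Define the polytope
$$P=\{x':(x',y,u)\in\mathcal D,\ x'_t\in I_t\text{ for every online }t\}.$$
Each $f_t(x'_t)$ is affine on $P$. Thus $(x,f(x))$, where $f(x)=(f_t(x_t))_t$, is a convex combination of points $(x',f(x'))$ with $x'$ a vertex of $P$. It suffices to show that these points are regular.

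Fix such a vertex $x'$. Link consecutive online periods $t-1$ and $t$ if $|x'_t-x'_{t-1}|=V$, and call the connected components *chains*. A chain is *anchored* if one of its outputs lies in $\Gamma$. Every output of an anchored chain has the form $\gamma+kV$ with $\gamma\in\Gamma$, $|k|\le T$, and $|k|V\le\overline C-\underline C$. It therefore lies in $\Lambda$.

On an unanchored chain, no output bound, start-up/shut-down bound, or end of $I_t$ is attained. The ramping constraints that connect the chain to other online periods are slack. Adding a small constant to all its outputs thus preserves every constraint of $P$ except possibly (1g).

Suppose that there are two unanchored chains $A$ and $A'$. The direction $|A'|\mathbf 1_A-|A|\mathbf 1_{A'}$ also preserves total output. Small steps along it in both directions remain in $P$, which contradicts the choice of $x'$. So at most one chain is unanchored, and that chain lies in a single run. □

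### A.3. Proof of Proposition 2

*State description.* Suppose $u_t=1$. Constraint (1a) at $\max\{t,L+1\}$, together with (1c), gives $y_t=1$. Constraint (1b) at $\min\{t+\ell-1,T\}$, together with (1c), gives $y_{t-1}=0$. Hence $u$ marks exactly the start-ups.

Constraints (1a) and (1b) then say that a start-up in period $t$ forces the generator to be online on $[t,\min\{t+L-1,T\}]_{\mathbb Z}$ and offline on $[\max\{t-\ell,1\},t-1]_{\mathbb Z}$. Constraints (1e) and (1f) impose the limit $V$ inside a run, and the limit $\overline V$ after a start-up and before a shut-down. These are the rules stated with Definition 1.

*The projection is contained in $\operatorname{conv}(\mathcal E)$.* The network is acyclic, so a flow satisfying (3a) is a convex combination of source-to-terminal paths. Let $\lambda_P>0$ be the weight of path $P$. The path to the null terminal represents the point $0\in\mathcal E$.

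Suppose that $P$ ends at $\tau=(i,j,F)$. Then $\mu_\tau>0$, and we define
$$q_P=\sum_{e\in P}v_e+\frac1{\mu_\tau}(x^\tau,0,0,z^\tau).$$
We check that $q_P\in\mathcal E$.

- If $i>1$, the path describes periods $1,\dots,i-1$ by a valid state sequence that ends in $(0,\ell)$.
- If $j<T$, it describes periods $j+1,\dots,T$ by a valid state sequence that begins in $(0,1)$.
- Admissibility and (3b)–(3d) make $[i,j]_{\mathbb Z}$ a feasible run between these sequences.
- The output outside this run is $F$, so (3e) gives (1g).
- Constraint (3f) gives $z_t\ge f_t(x_t)$ inside the run, and equality holds outside it.

If $\mu_\tau=0$, then $x^\tau=0$ by (3b) and $z^\tau\ge0$ by (3f). Thus the point in (3g) is $\sum_P\lambda_Pq_P$ plus a nonnegative change in $z$. It lies in $\operatorname{conv}(\mathcal E)$.

*The projection contains $\operatorname{conv}(\mathcal E)$.* The projection is convex and closed under increasing $z$. By Lemma 1, it suffices to represent each regular point. The all-offline point uses the null terminal.

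For any other regular point, let $[i,j]_{\mathbb Z}$ be its exceptional run, or any run if none is exceptional. The pair $(i,j)$ is admissible. All other outputs lie in $\Lambda\cup\{0\}$, and their partial sums lie in $\mathcal F$. The states in periods $j+1,\dots,T$ and $1,\dots,i-1$ therefore define a path to $\tau=(i,j,F)$, where $F$ is the total output in those periods. Send one unit along this path, let $(x^\tau,z^\tau)$ be the outputs and costs of the run, and set the remaining auxiliary variables to zero. This satisfies (3).

*Size.* We have $|\Lambda|\le(2K+1)|\Gamma|$, and at most $3|\Gamma|$ levels lie within distance $V$ of a given level. The number of states and transitions is thus
$$O(\ell+L|\Lambda||\Gamma|)=O(TK|\Gamma|^2).$$
There are at most $T^2N$ triples $(j,t,F)$, so the network has size $O(K|\Gamma|^2T^3N)$. There are at most $T^2N$ terminals $(i,j,F)$, and each adds $O(T|\Gamma|)$ variables and constraints. This proves the general bound.

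Every element of $\mathcal F$ has the form $\sum_{\gamma\in\Gamma}n_\gamma\gamma+dV$, with integers $0\le n_\gamma\le T$ and $|d|\le KT$. Hence
$$N\le(T+1)^{|\Gamma|}(2KT+1).\tag{A.2}$$
Since $|\Gamma|\le B+3$, this proves (ii). Part (i) follows by taking $f_t=0$ and projecting out $z$.

For (iii), let $\delta=(\overline C-\underline C)/(B+1)$. Every element of $\mathcal F$ now has the form
$$a\underline C+b\min\{\overline V,\overline C\}+k\delta+dV,$$
with integers $0\le a,b\le T$, $0\le k\le(B+1)T$, and $|d|\le KT$. Thus $N=O((B+1)KT^4)$, which proves (iii). □

### A.4. Proof of Lemma 2

In Appendix A.2, the polytope $P$ may acquire three new constraints:

- $x_1\le\overline V$, if there is a start-up in period 1;
- $|x_1-x(\sigma_0)|\le V$, if periods 0 and 1 are online;
- $x_T=x(\sigma_T)$, if $\sigma_T$ is prescribed.

If the second constraint is tight, declare the chain containing period 1 anchored. Its outputs are $x(\sigma_0)+kV$ with $|k|\le K$, so they lie in the enlarged set $\Lambda$. If the first or third constraint is tight in an online period, the corresponding chain is already anchored. Hence Lemma 1 continues to hold.

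Modify the network as follows. The states allowed in period 1 are the successors of $\sigma_0$, and a start-up in period 1 sets $u_1=1$. Retain the null terminal only if the all-offline schedule is feasible.

Retain a terminal $(1,j,F)$ only if $\sigma_0$ is online or equals $(0,\ell)$, and either $j=T$ or the up-time counter reaches $L$ by period $j$. At this terminal, impose the first or second constraint above, whichever applies, with its constants multiplied by $\mu_\tau$.

If $\sigma_T$ is prescribed, retain only the type-3 arcs with $\sigma=\sigma_T$. Retain a terminal $(i,T,F)$ only if its run ends with the status and counter of $\sigma_T$, and impose $x_T^\tau=x(\sigma_T)\mu_\tau$ there.

The paths and terminal constraints now describe schedules with the required boundary states, and they describe all regular ones. The two inclusions and the size count of Appendix A.3 apply unchanged. □

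### A.5. Proof of Proposition 3

Use the network of Lemma 2 for $\mathcal E(\sigma_0)$. Adding $x(\sigma_0)$ to $\Gamma$ multiplies the bounds on $N$ in Appendix A.3 by at most $T+1$. In both cases of the proposition, the network therefore has polynomial size. It can be built with polynomially many arithmetic operations and comparisons.

Give arc $e$ the length obtained by applying the linear part of the objective to $v_e$, and compute shortest paths from the source. At each terminal $\tau=(i,j,F)$, minimize $\sum_{t=i}^j(f_t(x_t)-\xi_tx_t)$ subject to its run constraints with $\mu_\tau=1$. The best sum of a path length and a terminal value, with the null terminal included when present, gives an optimal schedule.

In a terminal problem, write $x_t$ as $\underline C$ plus one bounded increment for each segment of $f_t$. By convexity, this gives an equivalent linear program. Its constraint matrix has entries in $\{0,\pm1\}$ and dimensions polynomial in $T$ and $B$. The algorithm of Tardos (1986) solves a linear program in polynomial space, with a number of arithmetic operations polynomial in the encoding length of the constraint matrix alone. The whole procedure is thus strongly polynomial. □

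### A.6. Proof of Lemma 3

Suppose that $S(s,w)=\sum_{k=1}^p\alpha_k(s)q_k(w)$ with nonnegative factors. We may assume $p\le n^m$, and we normalize each $q_k$ to have mean 1 under uniform $w$. Since $0\le S\le m^2$,
$$\sum_k\alpha_k(s)\le m^2,\qquad\alpha_k(s)\le\frac{m^2}{\|q_k\|_\infty}.\tag{A.3}$$

For $g:\{0,1\}^m\to\mathbb R$, define $\Phi(g)=\sum_{i=1}^mg(e_i)-g(0)$, where $e_i$ is a unit vector. If $g\ge0$ is independent of some coordinate, then $\Phi(g)\ge0$.

Let $q_k^s(\zeta)$ be the mean of $q_k$ conditional on $w_{i,s_i}=\zeta_i$ for all $i$. Then $0\le q_k^s\le2^m$, so $\Phi(q_k^s)\ge-2^m$. Also $\sum_k\alpha_k(s)q_k^s(\zeta)=(\sum_i\zeta_i-1)^2$. Applying $\Phi$ gives
$$\sum_k\alpha_k(s)\Phi(q_k^s)=-1.\tag{A.4}$$

Set $H=2^{m+2}m^2n^m$ and $\eta=1/(2^{m+2}(m+1)m^2)$. Call $k$ *light* if $\|q_k\|_\infty\le H$. By (A.3), the other indices contribute at least $-1/4$ to (A.4).

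For a set $A$ of coordinates of $w$, let $\chi_A(w)=(-1)^{\sum_{a\in A}w_a}$ and $\hat q_k(A)=\mathbb E[q_k\chi_A]$. For light $k$, let $J_k$ be the union of all $A$ with $|A|\le m$ and $|\hat q_k(A)|>\eta$. We bound $|J_k|$ by the standard argument for the lemma of Chang (2002).

Among these sets, choose a maximal family $A_1,\dots,A_d$ whose incidence vectors are independent over $\mathbb F_2$. Their union is $J_k$. Under uniform $w$, the function $X=\sum_{l=1}^d\operatorname{sign}(\hat q_k(A_l))\chi_{A_l}$ is a sum of $d$ independent uniform signs. Moreover, $\mathbb E[q_kX]\ge d\eta$. Jensen's inequality gives
$$e^{d\eta^2}\le\mathbb E[q_ke^{\eta X}]\le H(\cosh\eta)^d\le He^{d\eta^2/2}.$$
Therefore $|J_k|\le md\le2m\eta^{-2}\ln H=O(\log n)$.

Let $\Pi(s)=\{(i,s_i):1\le i\le m\}$. The function $q_k^s$ is the sum of the Fourier terms of $q_k$ with $A\subseteq\Pi(s)$. Suppose that $k$ is light and $(i,s_i)\notin J_k$. The terms avoiding $(i,s_i)$ sum to the average of $q_k^s$ over $\zeta_i$, which is nonnegative and independent of $\zeta_i$. The remaining terms sum to a function bounded in absolute value by $2^m\eta$. Hence
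$$\Phi(q_k^s)\ge-(m+1)2^m\eta=-\frac1{4m^2}.$$
By (A.3), such indices contribute at least $-1/4$ in total.

Equation (A.4) now implies that every $s$ has a light index $k$ with $\Pi(s)\subseteq J_k$. One index serves at most $|J_k|^m$ of the $n^m$ rows. Thus $p=\Omega((n/\log n)^m)$. □

### A.7. Proof of Proposition 4

Choose a positive integer $r$ with $(B+2)r/(r+2)>B+2-\varepsilon/2$. Set $m=(B+2)r$, $W=2mn$, and $M=W^r$, where $n$ is large. Then $W^m=M^{B+2}$. Use the generator of Appendix A.1.

*A selection problem.* One option is to be chosen from each of the following groups.

- For each $i\in[1,m]_{\mathbb Z}$, the options are $s_i\in[0,n-1]_{\mathbb Z}$, with weight $(m-1)(n-1-s_i)W^{i-1}$.
- For each pair $i<j$, the options are $(s_{ij},s_{ji})\in[0,n-1]_{\mathbb Z}^2$, with weight $s_{ij}W^{i-1}+s_{ji}W^{j-1}$.

Within each group, the weights are distinct, include zero, and are less than $M^{B+2}$. Set $Q=(m-1)(n-1)\sum_{i=1}^mW^{i-1}$. No carry occurs in base $W$ when the chosen weights are added. Their sum therefore equals $Q$ if and only if
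$$\sum_{j\ne i}s_{ij}=(m-1)s_i\quad\text{for all }i.\tag{A.5}$$

*Embedding in a face.* For a group with weights $0=a_0<a_1<\dots<a_h$, create a *window* of consecutive cells with weights $a_1-a_0,\dots,a_h-a_{h-1}$. Separate the windows by idle periods. Consider the face of $\operatorname{conv}(\mathcal E)$ on which the following valid inequalities are tight:

- $y_t\ge0$ and $z_t\ge0$, in idle periods;
- (A.1) with $\beta=\beta_t$, in all other periods;
- $u_t\ge0$, in each period of a window other than its first;
- $y_{t-1}-y_t+u_t\ge0$, in each period of a cell other than its first;
- the fuel constraint (1g).

At a point of $\mathcal E$ on this face, each window has its first $k$ cells online, for some $k\ge0$, and its other cells offline. The outputs equal the labels, so the window uses fuel $a_k$. These points correspond exactly to the selections satisfying (A.5), and the face is their convex hull.

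The indicator that a window selects $a_k$ is the status of cell $k$ minus that of cell $k+1$. Here cell 0 has status 1 and cell $h+1$ has status 0. Every function of the option chosen in one group is therefore affine in $y$.

Under (A.5),
$$\sum_i\Big(\sum_{j\ne i}s_{ij}^2-(m-1)s_i^2\Big)=\sum_i\sum_{j\ne i}(s_{ij}-s_i)^2\ge0.$$
The left-hand side is affine in $y$. Setting it to zero defines a smaller face, whose vertices are the selections with $s_{ij}=s_i$ for all $i\ne j$. These vertices are indexed by $s\in\{0,\dots,n-1\}^m$. For each $w\in\{0,1\}^{m\times n}$, the function
$$1-\sum_iw_{i,s_i}+2\sum_{i<j}w_{i,s_{ij}}w_{j,s_{ji}}$$
is affine in $y$. At vertex $s$ it equals $S(s,w)\ge0$.

*The bound.* We use the factorization argument of Yannakakis (1991). Suppose that $\operatorname{conv}(\mathcal E)$ has an extended formulation with $p$ inequalities. Adding equations gives one for the smaller face. By Farkas' lemma, each affine function that is nonnegative on this face is a nonnegative combination of the $p$ slacks and the constant 1. Evaluating at a lift of each vertex shows that $S$ has nonnegative rank at most $p+1$. Lemma 3 gives $p=\Omega((n/\log n)^m)$.

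There are at most $m^2n^2$ cells, each of length at most $(B+2)M$. The construction thus needs at most $cn^{r+2}$ periods, for a constant $c\ge(2m)^r$ that depends only on $B$ and $r$. Given a large $T$, take the largest $n$ with $cn^{r+2}\le T$ and fill the rest of the horizon with idle periods. Then $T\ge M$, so $2<Q<M^{B+2}\le T\overline C$. Finally,
$$p=\Omega\big(T^{m/(r+2)}/(\log T)^m\big),$$
which exceeds $T^{B+2-\varepsilon}$ for all sufficiently large $T$. □

### A.8. Proof of Proposition 5

We first restrict the outputs at the ends of the scenario nodes to a small set. We then join copies of the formulation in Lemma 2.

*Step 1: Boundary outputs.* If $\sigma_0$ is online, add its output to $\Gamma$. Regard all periods of all scenario nodes as one tree, rooted at period 0. As in Appendix A.2, fix $(y,u)$ and the cost intervals, and consider a vertex $x$ of the resulting polytope.

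Define chains by linking adjacent online periods whose outputs differ by exactly $V$. Chains are now subtrees. A chain that contains period 0 is anchored. Two outputs in one chain differ by $kV$ with $|k|\le2RT$.

For each unanchored chain $A$, let $\theta_A$ be the output in its earliest period. A tight fuel constraint at node $n$ has the form
$$\sum_Am_{n,A}\theta_A=Q_{r(n)}-F_n.\tag{A.6}$$
Here $m_{n,A}\in[0,T]_{\mathbb Z}$ counts the periods of $n$ in $A$, and $F_n$ belongs to
$$\mathcal F^*=\Big\{\sum_{\gamma\in\Gamma}k_\gamma\gamma+dV:\ k_\gamma\in[0,T]_{\mathbb Z},\ d\in[-2RT^2,2RT^2]_{\mathbb Z}\Big\}.$$
The homogeneous version of (A.6) has only the zero solution. Otherwise, shifting the unanchored chains in both directions would show that $x$ is not a vertex.

Call an unanchored chain a *boundary chain* if it contains the last period of some node. Every other unanchored chain lies inside one node and occurs in at most one equation. Delete all equations that contain such an inner chain. Any homogeneous solution of the remaining equations extends to the deleted ones by a choice of their inner variables. Hence the remaining homogeneous system, in the boundary variables, also has only the zero solution.

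A boundary chain that meets node $n$ contains the last period of $n$ or the last period of $n^-$. Each remaining equation thus has at most two variables. If it has two, one chain $A$ begins at an earlier stage than $n$, and the other chain $A'$ begins in $n$. Call $A$ the parent of $A'$.

Each chain has at most one parent equation. So the two-variable equations form a forest, in which every path has at most $2R-2$ edges. Every tree of this forest contains a variable that occurs alone in some equation. If it did not, a nonzero value at its root would extend to a nonzero homogeneous solution.

Each boundary value can therefore be found by solving at most $2R-1$ equations in succession, each for one unknown. Define $\Theta_0=\{0\}$ and
$$\Theta_{k+1}=\Big\{\frac{Q_r-F-m'\theta'}m:\ \theta'\in\Theta_k,\ r\in[1,R]_{\mathbb Z},\ F\in\mathcal F^*,\ m\in[1,T]_{\mathbb Z},\ m'\in[0,T]_{\mathbb Z}\Big\}.$$
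These sets are nested for $k\ge1$, so every boundary value lies in $\Theta_{2R}$. The last output of each node is consequently zero or belongs to
$$\Theta=\{\theta+kV:\theta\in\Gamma\cup\Theta_{2R},\ k\in[-2RT,2RT]_{\mathbb Z}\}\cap[\underline C,\overline C].$$
We have $|\Theta_{2R}|\le(R(T+1)^2|\mathcal F^*|)^{2R}$, and hence $|\Theta|=T^{O(R(B+1))}$ for fixed $R$ and $B$.

Let $\Sigma$ be the set of states with outputs in $\Theta\cup\{0\}$. We have shown that, up to increasing $z$, every point of $\mathcal E_{\mathcal V}$ is a convex combination of schedules whose last state at every node lies in $\Sigma$.

*Step 2: The formulation.* For each node $n$ and each $\sigma,\sigma'\in\Sigma$, introduce a weight $\pi_{n,\sigma,\sigma'}\ge0$. At the root, use only $\sigma=\sigma_0$, and require the weights to sum to 1. At every other node, impose
$$\sum_{\sigma'}\pi_{n,\sigma,\sigma'}=\sum_{\sigma''}\pi_{n^-,\sigma'',\sigma}\qquad\text{for all }\sigma\in\Sigma.\tag{A.7}$$
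For each weight, take a copy of the formulation of Lemma 2 for $\mathcal E(\sigma,\sigma')$ with limit $Q_{r(n)}$. In this copy, let the source send $\pi_{n,\sigma,\sigma'}$ units instead of one. Define the variables $(x,y,u,z)$ of node $n$ as the sum over its copies.

By Step 1, the projection of this system contains $\operatorname{conv}(\mathcal E_{\mathcal V})$.

Conversely, take any solution. Choose the last states at random, moving down the tree. Given the last state $\sigma$ of the parent, choose $\sigma'$ at node $n$ with probability proportional to $\pi_{n,\sigma,\sigma'}$. By (A.7) and induction, node $n$ receives the pair $(\sigma,\sigma')$ with probability exactly $\pi_{n,\sigma,\sigma'}$.

The corresponding copy, divided by its weight, is a convex combination of points of $\mathcal E(\sigma,\sigma')$. Choose one of them with those probabilities. The schedules chosen at the nodes fit together and form a point of $\mathcal E_{\mathcal V}$. Copies of weight zero carry no flow and contribute only a nonnegative vector to $z$. Thus the projected solution equals the expectation of this random point, up to increasing $z$. It lies in $\operatorname{conv}(\mathcal E_{\mathcal V})$.

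There are at most $|\mathcal V||\Sigma|^2$ copies, each of size $T^{B+O(1)}$ by (A.2). All coefficients have polynomial encoding length and can be computed in polynomial time. The expected cost is linear in $(x,y,u,z)$, so linear programming gives the optimal value. Any schedule that has positive probability in the decomposition of an optimal solution is optimal. □

### A.9. Proof of Proposition 6

Apply the argument of Appendix A.2 to the chains of all generators together, using each generator's own set $\Gamma$. There is only one fuel constraint, so a vertex has at most one unanchored chain in the entire fleet. All runs but at most one therefore use the levels of their generator.

For each generator $h$, form a branch of the network as follows. First traverse the other generators in a fixed order. For each of them, follow a state sequence over periods $1,\dots,T$, with outputs at its levels, and keep the accumulated fuel as a node label. Then enter the network of Definition 3 for generator $h$, starting from the accumulated label instead of zero. Join the $G$ branches at one source, and use one null terminal for the all-offline schedule.

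Impose system (3) on this network, with each terminal using the data of its generator. Each path, completed by a feasible terminal run, gives a feasible fleet schedule. Each schedule with at most one exceptional run is represented. Both inclusions in Appendix A.3 therefore hold.

The fuel used by one type is an integer combination of at most $B+3$ elements of $\Gamma$, with coefficients in $[0,GT]$, plus $dV$ for an integer $|d|\le GT^2$. The number of labels is thus at most
$$\big((GT+1)^{B+3}(2GT^2+1)\big)^p.$$
For each label, the number of variables and constraints is polynomial in $G$, $T$, and $B$, with an absolute exponent. This proves the stated bound. □
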